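# Covert Communications on Time-Stamped Renewal Packet Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relay Alice can hide a message of linear length in the timings of a renewal packet stream, even from a warden Willie who authenticates every packet. We ask what she can send when Willie also reads the time at which each packet was sent. Alice may only delay packets and has no feedback. Her receiver Bob and Willie both read the time stamps, and observe the stream through stable, initially empty exponential-server queues of rates $\mu$ and $\nu$.

We consider two scenarios. If $\mu=\nu$, we show that $N$ packets carry asymptotically $2\sqrt2\,\mathrm{erf}^{-1}(\epsilon)\sqrt N$ nats at covertness level $\epsilon$ and vanishing error probability, for every inter-arrival density. For general rates, they carry $N^{\max\{1/2,\gamma\}+o(1)}$ nats, where $\gamma<1$ is an explicit function of the two rates and the inter-arrival density. Poisson traffic always obeys the square root law. For any $\nu<\mu$, sufficiently bursty renewal traffic gives exponents arbitrarily close to one, without a secret key.

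## I. Introduction

Covert communication aims to hide the fact that a message is being sent. On a Gaussian channel it obeys a square root law: $n$ channel uses carry on the order of $\sqrt n$ covert bits [2]. Packet timing is more generous. In the model of Soltani, Goeckel, Towsley and Houmansadr [1], Jack sends Steve a renewal stream of $N$ packets through Alice. Willie opens and authenticates the packets, so Alice cannot add her own. She instead builds a backlog and then releases packets according to a codeword drawn from Jack's renewal law. Under the conditions of [1], this conveys on the order of $N$ bits to Bob through a $G/M/1$ queue.

That construction assumes that a warden who opens a packet does not learn when it was sent. Yet packets often carry the sender's clock reading, and an auditor may hold the sender's log. Willie can then compare each packet with its own sending time, and imitating the renewal law no longer protects Alice. *How much can she send in that case, and does the renewal law still matter?*

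If Willie also has a noiseless tap, she can send essentially nothing. We therefore give him a queue of his own, as in [4], [5], and let Bob read whatever Willie can read.

In the first scenario, the two queues have the same rate, as when Willie sits beside Bob. In Lemma 2 we show that Alice, without seeing the queue, can delay packets so that it behaves exactly like a slower exponential server. This yields a square root law with an exact constant as the error probability vanishes (Theorem 1). The constant depends on neither the renewal law nor the load.

In the second scenario, the rates are arbitrary and the renewal law determines the exponent (Theorem 2). After a rare burst of packets, a slower warden is almost certainly backlogged, so a short hold leaves his observations unchanged. Bob may still see the hold. We show that, when this beats the square root law, no strategy achieves a better exponent. The converse uses one detector that works against every pattern of delays.

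The closest earlier work is as follows. Mukherjee and Ulukus [5] study covert timing through two queues with Poisson cover traffic and no time stamps. Wardens who audit a server for inserted jobs appear in [8], [9], and a Gaussian model with side information at the warden appears in [10]. Bouette, Luzzi and Wang [6] find the square root constant for memoryless additive exponential noise under a relative entropy constraint. Theorem 1 is a counterpart for a queue, where the noise accumulates in a backlog that Alice cannot see. Its dependence on $\epsilon$ has the form found in [7] for discrete memoryless channels. We know of no earlier analogue of Theorem 2.

Section II gives the model, and Section III recalls the case without time stamps. Section IV proves the results. Sections V and VI contain the discussion and conclusion.

## II. System Model, Definitions, and Metrics

### A. System Model

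We make the following assumptions.

1. Jack sends packets at times $0=\tau_1<\dots<\tau_N$. The inter-arrival times $A_i=\tau_{i+1}-\tau_i$ are i.i.d. with density $p_0$ and mean $1/\lambda<\infty$. No regularity of $p_0$ is required.
2. Alice releases packet $i$ at time $b_i=\tau_i+d_i$, where $d_i\ge0$ and $b_1\le\dots\le b_N$. She cannot insert, drop or alter packets, and she observes neither queue.
3. Bob and Willie receive packet $i$ at times
$$X_i=\max\{X_{i-1},b_i\}+S_i^B,\qquad Y_i=\max\{Y_{i-1},b_i\}+S_i^W,$$
where $X_0=Y_0=0$. The two service sequences are i.i.d. exponential, with rates $\mu>\lambda$ and $\nu>\lambda$ respectively, and are independent of everything Alice knows.
4. Bob and Willie both know $\tau=(\tau_1,\dots,\tau_N)$.

*Scenario 1 (Equal rates):* $\mu=\nu$. The joint law of the two service sequences plays no role, so this includes the case $X=Y$.

*Scenario 2 (General rates):* $\mu,\nu>\lambda$ are arbitrary.

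### B. Definitions

**Definition 1 (Code).** The message is uniform on $\{1,\dots,M\}$. Alice and Bob may share a secret key of any length, independent of the message and of $\tau$. Alice chooses $b$ from the message, the key and $\tau$. Bob decodes from $X$, the key and $\tau$.

All our constructions are causal. The converses hold even if Alice knows $\tau$ in advance.

**Definition 2 (Covertness).** Under $H_0$ we have $b=\tau$, and under $H_1$ Alice uses her code. The code is $\epsilon$-covert if every test based on $(\tau,Y)$ has $\mathbb P_{FA}+\mathbb P_{MD}\ge1-\epsilon$. Equivalently, the two laws of $(\tau,Y)$ are within total variation distance $\epsilon$.

**Definition 3 (Reliability).** The code is $\zeta$-reliable if Bob's average error probability is at most $\zeta$.

### C. Metrics

Fix $\epsilon,\zeta>0$ with $\epsilon+\zeta<1$. Let $N_b$ be the supremum of $\log M$ over $\epsilon$-covert, $\zeta$-reliable codes on $N$ packets. Logarithms are natural, and $z_+=\max\{z,0\}$.

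For $x>0$, the lower-tail rate functions of the inter-arrival time and of an exponential variable of rate $\kappa>0$ are
$$I_0(x)=\sup_{t\ge0}\{-tx-\log\mathbb E e^{-tA_1}\},\qquad I_\kappa(x)=\big(\kappa x-1-\log(\kappa x)\big)\mathbf 1\{x<1/\kappa\}.$$
Both are nonincreasing, and $I_0(x)>0$ for $x<1/\lambda$. Define
$$\gamma=\sup_{0<x<1/\nu}\frac{\big(I_\nu(x)-I_\mu(x)\big)_+}{I_\nu(x)+I_0(x)},\tag{1}$$
where the ratio is zero if $I_0(x)=\infty$.

If $\nu\ge\mu$, then $\gamma=0$. If $\nu<\mu$, then $I_\nu-I_\mu$ is nonincreasing, is $(\mu-\nu)$-Lipschitz, and takes values in $[0,\log(\mu/\nu)]$. Since $I_0(x)\ge I_0(1/\nu)>0$ in (1), we always have $\gamma<1$.

## III. Channels Without Time Stamps

Suppose that Willie sees the release times but not $\tau$. It is shown in [1, Sec. IV-B], building on [3], that Alice can send on the order of $N$ bits. That result assumes regularity conditions on $p_0$ and
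$$\log(\mu/\lambda)>\mathcal D(p_0\|e_\lambda),$$
where $e_\kappa$ denotes the exponential density of rate $\kappa$.

In this condition, any departure from Poisson traffic is a penalty. With time stamps, we will see that such a departure has no first-order effect in Scenario 1 and can give a polynomial gain in Scenario 2. Our proofs do not use the results of [1].

## IV. Channels With Time Stamps

### A. Preliminaries

The total time for which Bob's server is idle while Alice holds a packet is
$$Z=\sum_{i=1}^N Z_i,\qquad Z_i=\big(b_i-\max\{X_{i-1},\tau_i\}\big)_+ .$$
This quantity limits what Bob can learn.

**Lemma 1.** Every $\zeta$-reliable code satisfies, for all $z\ge0$,
$$1-\zeta\le\mathbb P(\mu Z>z)+e^z/M.$$

**Proof.** Given $b$, the density of $X$ is $\prod_i e_\mu(x_i-\max\{x_{i-1},b_i\})$. On its support, this equals $e^{\mu Z}$ times the density for $b=\tau$. Hence the probability that Bob is correct and $\mu Z\le z$ is at most $e^z$ times his probability of being correct when $X$ is generated from $\tau$ alone. The latter is $1/M$. ∎

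In particular, a noiseless tap forces $\mathbb P(b\ne\tau)\le\epsilon$, and Lemma 1 with $z=0$ gives $M\le(1-\epsilon-\zeta)^{-1}$.

We also need two standard estimates.

*Staying below a line.* If $n$ numbers sum to at most $nx$, then some cyclic shift has its $j$th partial sum at most $jx$ for every $j$. Thus, for i.i.d. variables, requiring all these inequalities costs at most a factor $n$ in probability. Let $\Gamma_j^\kappa$ be the partial sums of i.i.d. exponential variables of rate $\kappa$. Then
$$\frac{e^{-nI_\kappa(x)}}{4n^2}\le\mathbb P(\Gamma^\kappa_j\le jx\ \text{for all } j\le n)\le\mathbb P(\Gamma^\kappa_n\le nx)\le e^{-nI_\kappa(x)}.\tag{2}$$
The last inequality is Chernoff's bound. For the first, monotonicity lets us assume $x\le1/\kappa$. We then apply the cyclic shift argument and
$$\mathbb P(\Gamma_n^\kappa\le nx)\ge\mathbb P(\mathrm{Poisson}(\kappa nx)=n)\ge e^{-nI_\kappa(x)}/(e\sqrt n).$$

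*Busy periods.* If $S$ is exponential of rate $\kappa>\lambda$ and independent of $A_1$, there are $t>0$ and $\rho<1$ with
$$\mathbb E e^{t(S-A_1)}\le\rho.\tag{3}$$
The same $t$ and $\rho$ serve for all larger rates. Let $\ell_i$ be the number of packets in the busy period containing packet $i$, when this queue is fed by $\tau$. A union bound over the first packet of that busy period gives $\mathbb P(\ell_i=n)\le n\rho^{n-1}$. So every moment of $\ell_i$ is bounded uniformly in $i$ and $N$.

### B. Equal Service Rates (Scenario 1)

Fix $\alpha\in(0,1)$ and put $\mu'=\alpha\mu$. Alice passes Jack's packets through a first-in-first-out server of her own, which we call the *regulator*. Each packet has an independent coin that succeeds with probability $\alpha$. A packet that finds the regulator empty and whose coin succeeds leaves at once. Every other packet receives an exponential service of rate $\mu'$.

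**Lemma 2.** For every fixed $\tau$, the regulator followed by a queue of rate $\mu$ has the same departure law as a single queue of rate $\mu'$.

For one packet, this is the optimal input of the additive exponential noise channel [3]. Feng, Gong and Zhang [11] also match departure laws at chosen service rates without feedback, for a transmitter that holds a fixed stock of packets. Here the packets arrive at arbitrary times. The proof is an intertwining argument in the manner of [12], and related identities for particle systems appear in [13].

**Proof.** Fix a possible departure sequence $x$. Let $n(t)$ be the number of packets sent by Jack that have not departed by time $t$. Let $f_t(m)$ be the joint density of the event that the departures up to $t$ are those of $x$ and that $m$ of the $n(t)$ packets are in Bob's queue. We claim that
$$f_t(m)=g_t\,\pi_{n(t)}(m),\qquad g_t=(\mu')^{\#\{i:\,x_i\le t\}}\exp\Big(-\mu'\int_0^t\mathbf 1\{n(u)>0\}\,du\Big),$$
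where $\pi_n(m)=(1-\alpha)\alpha^m$ for $0\le m<n$ and $\pi_n(n)=\alpha^n$. This holds before the first arrival. We check the three ways in which $f$ changes.

*Arrivals.* The regulator is empty exactly when $m=n$. The mass $\alpha^n$ at that state splits into $\alpha^{n+1}$ at $n+1$ and $(1-\alpha)\alpha^n$ at $n$. So $\pi_n$ becomes $\pi_{n+1}$.

*Departures.* The value $f(m)$ is replaced by $\mu f(m+1)$, and $\mu\pi_n(m+1)=\mu'\pi_{n-1}(m)$.

*Between events.* Nothing changes if $n=0$. If $n\ge1$, then, with $f(-1)=0$,
$$\dot f(m)=\mu'f(m-1)-\big(\mu'\mathbf 1\{m<n\}+\mu\mathbf 1\{m\ge1\}\big)f(m).$$
We have $\mu'\pi_n(m-1)=\mu\pi_n(m)$ for $1\le m<n$, and $\mu'\pi_n(n-1)=(\mu-\mu')\pi_n(n)$. So for $f=\pi_n$ the right side is $-\mu'\pi_n(m)$.

This proves the claim. The final value of $g_t$ is the departure density of a queue of rate $\mu'$. ∎

**Theorem 1.** In Scenario 1, for every $p_0$ with $\lambda<\mu$,
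$$2\sqrt2\,\mathrm{erf}^{-1}(\epsilon)\le\liminf_{N\to\infty}\frac{N_b}{\sqrt N}\le\limsup_{N\to\infty}\frac{N_b}{\sqrt N}\le2\sqrt2\,\mathrm{erf}^{-1}(\epsilon+\zeta).$$
The two bounds meet as $\zeta\to0$.

**Proof.** *(Achievability)*

**Construction:** Fix $0<\theta<2\sqrt2\,\mathrm{erf}^{-1}(\epsilon)$ and set $\alpha=1-\theta/\sqrt N$. The key consists of $M$ independent copies of the regulator's coins and service times. Alice runs the copy indexed by the message. Given $\tau$, the $M$ release sequences are i.i.d., and Bob can compute them all.

*Analysis (Covertness).* Write $S_i=S_i^B$ and
$$S_i'=X_i-\max\{X_{i-1},\tau_i\}=S_i+Z_i.$$
Given $\tau$, the sequence $S'$ determines $X$. It is i.i.d. exponential of rate $\mu$ under $H_0$ and, by Lemma 2, of rate $\mu'$ under $H_1$. Willie's observation has the same law as Bob's.

By the central limit theorem, the log-likelihood ratio is asymptotically normal with variance $\theta^2$ and mean $\mp\theta^2/2$ under the two hypotheses. The total variation distance therefore tends to $\mathrm{erf}(\theta/(2\sqrt2))<\epsilon$.

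*(Reliability)* By Lemma 2, the information density between $b$ and $X$ given $\tau$ is
$$\imath=N\log\frac\mu{\mu'}-(\mu-\mu')\sum_iS_i+\mu'Z=\mu'Z+O_P(1).$$
We show in the Appendix that
$$\mu'Z/\sqrt N\to\theta\quad\text{in probability}.\tag{4}$$
Shannon's random coding bound [14] states that the error probability is at most $\mathbb P(\imath\le\log M+z)+e^{-z}$ for every $z>0$. With $z=N^{1/4}$, this tends to zero whenever $\log M\le\theta'\sqrt N$ for a fixed $\theta'<\theta$.

*(Converse)* Suppose that $\log M\ge\theta\sqrt N$ along a subsequence, and let $0<\theta'<\theta$. Lemma 1 gives $\mathbb P(\mu Z>\theta'\sqrt N)\ge1-\zeta-o(1)$.

Since $\mu=\nu$, we may take $Y=X$. Willie computes $\mu\sum_iS_i'=\mu\sum_iS_i+\mu Z$ and accuses Alice if it exceeds $N+\theta'\sqrt N/2$. The central limit theorem gives
$$\mathbb P_{FA}+\mathbb P_{MD}\le1-\mathrm{erf}\big(\theta'/(2\sqrt2)\big)+\zeta+o(1).$$
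Covertness then forces $\mathrm{erf}(\theta'/(2\sqrt2))\le\epsilon+\zeta$. ∎

### C. General Service Rates (Scenario 2)

A delay can affect a queue only if that queue has run out of work. We therefore need to know how likely this is, given the time stamps.

Let $W_i^\kappa$ be the waiting time of packet $i$, excluding its own service, in a queue of rate $\kappa$ fed directly by $\tau$. For $u\ge0$, put
$$F_i^\kappa(u)=\mathbb P(W_i^\kappa\le u\mid\tau).$$
In the next lemma, $Q_i$ approximates $F_i^\nu$, and $R_i$ plays the role of Bob's advantage $F_i^\mu/F_i^\nu$. Part (d) shows that a large advantage is rare, and is the step of the converse where $\gamma$ enters.

**Lemma 3.** Let $\lambda<\nu\le\mu$, and let $r'\ge1$ satisfy $r'\gamma<1$. There are constants $c_0,x_*>0$ and, for each $i$, a number $\Pi_i\ge1$ and positive functions $Q_i,R_i$ on $[0,\infty)$, determined by $\tau$, such that:

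(a) $R_i\ge1$ is nonincreasing, and $R_i(u+1)\ge e^{-(\mu-\nu)}R_i(u)$;

(b) $Q_i/\Pi_i\le F_i^\nu\le Q_i$ and $F_i^\mu\le Q_iR_i$;

(c) $F_i^\nu(u)\ge c_0$ for $u\ge x_*\Pi_i$;

(d) with $\Psi_i=\sup_uQ_i(u)R_i(u)^{r'}$, for each $k\ge0$ the expectation $\mathbb E[\Pi_i^k\Psi_i]$ is bounded uniformly in $i$ and $N$.

**Proof.** Fix $x_*\in(1/\nu,1/\lambda)$ and let $c_0=\mathbb P(\Gamma_j^\nu\le jx_*\text{ for all }j\ge1)$. This is positive because the walk $\Gamma^\nu_j-jx_*$ has negative drift. For $i=1$, take $Q_1=R_1=\Pi_1=1$.

Now fix $i\ge2$, drop the subscript, and set $m=i-1$ and $T_n=\tau_i-\tau_{i-n}$. Unrolling the queue recursion gives
$$F^\kappa(u)=\mathbb P(\Gamma_n^\kappa\le u+T_n\text{ for }1\le n\le m\mid\tau).\tag{5}$$
Let $x_1\le\dots\le x_m$ be the increments of the greatest convex minorant of $(T_n)_{0\le n\le m}$. A *face* is a maximal run of equal increments. Its slope is the average of the inter-arrival times that it spans. Call a face *dense* if its slope is below $x_*$, and set
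$$\Pi=c_0^{-1}\prod_{\text{dense faces }f}4n_f^2,$$
where $n_f$ is the length of $f$.

Define $h(u)\ge x_1$ by $\sum_j(h(u)-x_j)_+=u$, and put $x_j(u)=\max\{x_j,h(u)\}$. Then
$$\sum_{j\le n}x_j(u)\le u+T_n,\quad\text{with equality if }n=m\text{ or }x_n(u)<x_{n+1}(u).\tag{6}$$
Indeed, at such an $n$ the minorant touches $T_n$, and all the raised increments have index at most $n$. Set
$$J_\kappa(u)=\sum_jI_\kappa(x_j(u)),\qquad Q=e^{-J_\nu},\qquad R=e^{J_\nu-J_\mu}.$$

*Part (a).* Each $x_j(u)$ is nondecreasing in $u$, and their sum grows at unit rate. The claim follows because $I_\nu-I_\mu$ is nonnegative, nonincreasing and $(\mu-\nu)$-Lipschitz.

*Upper bounds in (b).* The numbers $t_j=(1/x_j(u)-\kappa)_+$ are nonincreasing in $j$. By summation by parts and (6), the event in (5) implies
$$\sum_jt_j(\Gamma^\kappa_j-\Gamma^\kappa_{j-1})\le\sum_jt_jx_j(u).$$
Chernoff's bound gives
$$F^\kappa(u)\le\prod_je^{t_jx_j(u)}\frac\kappa{\kappa+t_j}=e^{-J_\kappa(u)}.$$

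*Lower bound in (b).* Split the indices into the maximal runs on which $x_j(u)$ is constant and below $x_*$, and a final stretch on which $x_j(u)\ge x_*$. On a run of slope $x$, require the first $j$ service times to total at most $jx$, for every $j$. On the final stretch, require the same with $x_*$.

These requirements are independent, and by (6) they imply the event in (5). By (2), their joint probability is at least $c_0e^{-J_\nu(u)}\prod_{\text{runs}}(4n^2)^{-1}$, where $n$ is the run length. Each run is a union of dense faces, and $4(n+n')^2\le4n^2\cdot4n'^2$. So this probability is at least $Q(u)/\Pi$.

*Part (c).* The dense faces have total length less than $\Pi$. Hence $u\ge x_*\Pi$ implies $h(u)\ge x_*$, and only the final stretch remains in the preceding argument.

*Part (d).* Choose $\beta\in(r'\gamma,1)$. By (1), we have $r'(I_\nu-I_\mu)-I_\nu\le\beta I_0$ on $(0,1/\nu)$, and the left side vanishes elsewhere. Since $x_j(u)\ge x_j$ and $I_0$ is nonincreasing,
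$$\Pi^k\Psi\le c_0^{-k}\prod_{\text{dense }f}g(n_f,x_f),\qquad g(n,x)=(4n^2)^ke^{\beta nI_0(x)},$$
where $x_f$ is the slope of $f$.

Let $\bar A_n$ be an average of $n$ inter-arrival times, and define a measure on $(0,x_*)$ by
$$\omega(dx)=\sum_{n\ge1}g(n,x)\,\mathbb P(\bar A_n\in dx).$$
The dense faces are the initial faces. Their slopes are strictly increasing averages of consecutive disjoint blocks. Summing over their number $a$ and their lengths, and dropping every constraint except the ordering, we obtain
$$\mathbb E\prod_{\text{dense }f}g(n_f,x_f)\le\sum_{a\ge0}\omega^{\otimes a}\{y_1<\dots<y_a\}\le\sum_{a\ge0}\frac{|\omega|^a}{a!}=e^{|\omega|},$$
where $|\omega|$ is the total mass. This step is an inequality form of the Poisson description of the faces in [15].

It remains to show that $|\omega|<\infty$. Let $U$ be the distribution function of $\bar A_n$ evaluated at $\bar A_n$, so that $U$ is uniform on $(0,1)$. Chernoff's bound gives $U\le e^{-nI_0(\bar A_n)}$. It also gives $U\le e^{-nI_0(x_*)}$ on the event $\bar A_n<x_*$. Therefore
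$$\mathbb E\big[e^{\beta nI_0(\bar A_n)};\bar A_n<x_*\big]\le\int_0^{e^{-nI_0(x_*)}}y^{-\beta}\,dy=\frac{e^{-(1-\beta)nI_0(x_*)}}{1-\beta}.$$
Since $I_0(x_*)>0$, this is summable against $(4n^2)^k$. ∎

We can now prove the main result.

**Theorem 2.** Consider Scenario 2, with any density $p_0$, any $\mu,\nu>\lambda$, and $\gamma$ given by (1).

(a) If $\gamma<1/2$, then $N_b=\Theta(\sqrt N)$.

(b) If $\gamma\ge1/2$, then $N_b=N^{\gamma+o(1)}$.

Moreover, for every $0<\gamma'<\gamma$, Alice can send $N^{\gamma'}$ nats with no key, with delays of $O(\log N)$, and with total variation distance and error probability both tending to zero.

**Proof.** Both constructions use the same decoder. Bob discards every codeword that would have released some packet after the time at which he received it, and outputs a surviving codeword. The true codeword always survives.

*(Achievability of $\sqrt N$)*

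**Construction:** The key is a codebook of $M$ binary words of length $N$, with i.i.d. Bernoulli entries of mean $q=\epsilon e^{-\nu/2}/\sqrt N$. To send the word $\xi$, Alice sets $b_i=\max_{j\le i}(\tau_j+\xi_j)$.

*Analysis (Covertness).* Since $Y_{i-1}\ge b_{i-1}$, we have $Y_i=\max\{Y_{i-1},\tau_i+\xi_i\}+S_i^W$. The bit $\xi_i$ is independent of $(\tau,Y_1,\dots,Y_{i-1})$. Given those variables, $Y_i-\max\{Y_{i-1},\tau_i\}$ has density $(1-q)e_\nu(y)+qe_\nu(y-a)$ for some $a\in[0,1]$.

The $\chi^2$-divergence of this density from $e_\nu$ is $q^2(e^{\nu a}-1)$. By the chain rule, Willie's relative entropy is at most $Nq^2e^\nu=\epsilon^2$. Pinsker's inequality gives covertness.

*(Reliability)* Fix $q_0\in(0,1)$ with $1/\mu+q_0<1/\lambda$. For large $N$, Bob's departures can be coupled to be no later than those of a queue fed by $\tau$ with service times $S_i^B+\mathrm{Bernoulli}(q_0)$. That queue is stable, so a positive limiting fraction of its packets find it empty and finish within one time unit.

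Hence, for some $c>0$ and with probability tending to one, at least $cN$ packets have $X_i<\tau_i+1$. A wrong word survives only if it is zero at all of them, which has probability at most $e^{-cqN}$. So $M=\lfloor e^{cqN/2}\rfloor$ is achievable.

*(Achievability of $N^{\gamma'}$)*

**Construction:** Choose $x$ at which the ratio in (1) exceeds $\gamma'$. In this part, $I_0,I_\mu,I_\nu$ denote the values at $x$. For a small $\eta>0$, let
$$n=\left\lceil\frac{(1+\eta)\log N}{I_\nu+I_0}\right\rceil.$$
Divide the stream into $B=\lfloor N/n^2\rfloor$ blocks of $n^2$ packets. In block $k$, write $s=kn^2-n$, so that the last packet is $s+n$. Call the block a *burst* if
$$\tau_{s+j}\le\tau_s+jx\qquad(1\le j\le n).$$
Cramér's theorem [16, Sec. 2.2] gives $\mathbb P(A_1+\dots+A_n\le nx)=e^{-n(I_0+o(1))}$. By the cyclic shift argument, the probability of a burst has the same form.

A codeword has one bit per block. If block $k$ is a burst and its bit is one, Alice holds packet $s+n$, and any packets that arrive behind it, until time
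$$t_k=\tau_s+nx+\sqrt n+1.$$
She makes no other changes. Every delay is $O(\log N)$.

*Analysis (Covertness).* Run Willie's queue with the same service times under both hypotheses. Suppose that every burst satisfies
$$S^W_s+\dots+S^W_{s+n-1}\ge nx+\sqrt n+1.$$
Then $Y_{s+n-1}\ge t_k$ for every burst, so each held packet is released before Willie's server is ready for it. By induction, his entire output is identical under the two hypotheses.

By (2) and a union bound, the supposition fails with probability at most
$$Ne^{-n(I_0+I_\nu+o(1))}=N^{-\eta+o(1)}.$$
This bounds the total variation distance for every codebook.

*(Reliability)* Draw the codebook with i.i.d. fair bits. Let $E_k$ be the event that block $k$ is a burst, its transmitted bit is zero, $S^B_{s+n}<1$, and
$$S^B_{s+n-j}+\dots+S^B_{s+n-1}\le jx\qquad(1\le j\le n).$$
The events $E_k$ are independent. By (2), their common probability is $p=e^{-n(I_0+I_\mu+o(1))}$. For small $\eta$,
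$$Bp=N^{1-(1+\eta)(I_0+I_\mu)/(I_0+I_\nu)+o(1)}$$
has exponent greater than $\gamma'$.

Let $D_k=\{X_{s-1}\le\tau_s+\sqrt n\}$. This event depends only on earlier inter-arrival times, services and bits, so it is independent of $E_k$. On $D_k\cap E_k$, the queue recursion gives
$$X_{s+n-1}\le\max_{0\le j<n}\{\tau_s+\sqrt n+jx+(n-j)x\}=t_k-1.$$
Also $\tau_{s+n}\le t_k-1$, and so $X_{s+n}<t_k$. Bob then discards every word whose $k$th bit is one.

Earlier holds begin at least $n^2-n$ packets before packet $s$, and each lasts at most $nx+\sqrt n+1$. Unrolling the recursion for $X_{s-1}$ and using (3) gives, uniformly in $k$,
$$\mathbb P(D_k^c)\le e^{-t\sqrt n}\sum_{j\ge1}\rho^j+e^{t(nx+1)}\sum_{j\ge n^2-n}\rho^j=o(1).$$
The number of events $E_k$ that occur is binomial with mean $Bp$. The expected number of events $E_k\cap D_k^c$ is $o(Bp)$. So, with probability tending to one, $D_k\cap E_k$ occurs in at least $Bp/2$ blocks.

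A wrong word then survives with probability at most $2^{-Bp/2}$. For $M=\lceil\exp(N^{\gamma'})\rceil$, the average error tends to zero. Some fixed codebook does at least as well, and it can be made public.

*(Converse)* Fix $r\in(1,2]$ with $r\gamma<1$, and put $L=N^{1/r}$. We show that $N_b=O(L)$. Taking $r=2$ completes (a), and letting $r\uparrow1/\gamma$ completes (b). Let $\eta=(1-\epsilon-\zeta)/5$. Constants $C$ below depend on neither $N$ nor the code.

Delays can only postpone departures. Hence $Z\le\sum_i(d_i-W_i^\mu)_+$, and
$$\mathbb E[Z\mid\tau,d]\le\Lambda(d):=\sum_i\int_0^{d_i}F_i^\mu(u)\,du.$$
It suffices to prove that every $\epsilon$-covert code satisfies
$$\mathbb P(\Lambda(d)>CL)\le\epsilon+3\eta.\tag{7}$$
Indeed, Markov's inequality then gives $\mathbb P(Z>CL/\eta)\le\epsilon+4\eta$, and Lemma 1 gives $\log M\le\mu CL/\eta+\log(1/\eta)$.

If $\mu<\nu$, then $F_i^\mu\le F_i^\nu$, so (7) follows from the case $\mu=\nu$. We therefore assume $\nu\le\mu$ and apply Lemma 3 with some $r'>r$ such that $r'\gamma<1$.

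*(Detector)* From the time stamps, Willie forms
$$w_i(u)=\min\{\Pi_iR_i(u),L\}\,\mathbf 1\{u\le x_*\Pi_i+1\},\qquad G_i(y)=y+\int_0^yw_i(u)\,du.$$
Each $G_i$ is increasing and concave. His statistic is $T=\sum_iG_i(Y_i-\tau_i)$.

Write $S_i=S_i^W$, and let $W_i=W_i^\nu$ be computed from these same service times. For a deterministic delay vector $d$, put
$$T(d)=\sum_iG_i\big(\max\{W_i,d_i\}+S_i\big).$$
Under $H_0$ we have $T=T(0)$. When Alice uses $d$, monotonicity of the queue gives $T\ge T(d)$.

*(Mean)* Since $S_i$ is independent of $(\tau,W_i)$,
$$\delta(d):=\mathbb E[T(d)-T(0)\mid\tau]=\sum_i\int_0^{d_i}F_i^\nu(u)\,\mathbb E[1+w_i(u+S_i)\mid\tau]\,du.$$
We compare the integrand with $F_i^\mu(u)$ in three cases.

- If $u>x_*\Pi_i$, the integrand is at least $c_0\ge c_0F_i^\mu(u)$, by Lemma 3(c).
- If $u\le x_*\Pi_i$ and $\Pi_iR_i(u)\le L$, restrict the expectation to $S_i\le1$. By Lemma 3(a) and (b), the integrand is at least $(1-e^{-\nu})e^{-(\mu-\nu)}F_i^\mu(u)$.
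- If $u\le x_*\Pi_i$ and $\Pi_iR_i(u)>L$, then $F_i^\mu(u)\le Q_i(u)R_i(u)\le L^{1-r}\Pi_i^{r-1}\Psi_i$.

Thus, for every $d$,
$$\Lambda(d)\le C\delta(d)+\Xi,\qquad\Xi=x_*L^{1-r}\sum_i\Pi_i^r\Psi_i.\tag{8}$$
By Lemma 3(d), $\mathbb E\,\Xi\le CNL^{1-r}=CL$.

*(Variance)* The Poincaré inequality for i.i.d. exponential variables of rate $\nu$ states that $\mathrm{Var}\,f(S)\le4\nu^{-2}\,\mathbb E|\nabla f(S)|^2$ for Lipschitz $f$ [17].

Almost everywhere, the derivative of $\max\{W_i,d_i\}+S_i$ with respect to $S_j$ is zero or one. It is zero unless $i$ and $j$ share a busy period of the undelayed queue. Because $w_i$ is nonincreasing, $\partial T(d)/\partial S_j$ lies between zero and the sum of $1+w_i(W_i+S_i)$ over the busy period of $j$. The Cauchy–Schwarz inequality in each busy period now gives
$$\mathrm{Var}(T(d)\mid\tau)\le v(\tau):=\frac4{\nu^2}\sum_i\mathbb E\big[\ell_i^2\big(1+w_i(W_i+S_i)\big)^2\,\big|\,\tau\big].\tag{9}$$
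The right side does not depend on $d$.

To bound it, split the range of $W_i+S_i$ into unit intervals. By Lemma 3(a) and (b),
$$\mathbb E[w_i(W_i+S_i)^{r'}\mid\tau]\le\sum_{0\le j\le x_*\Pi_i+1}\big(\Pi_iR_i(j)\big)^{r'}Q_i(j+1)\le C\,\Pi_i^{r'+1}\Psi_i.$$
This has bounded expectation by Lemma 3(d). All moments of $\ell_i$ are bounded and $r<r'$, so Hölder's inequality gives $\mathbb E[\ell_i^2w_i(W_i+S_i)^r]\le C$. Finally, $w_i^2\le L^{2-r}w_i^r$, and therefore
$$\mathbb E\,v(\tau)\le CNL^{2-r}=CL^2.\tag{10}$$

*(Decision)* Willie accuses Alice if
$$T>\mathbb E[T(0)\mid\tau]+\sqrt{v(\tau)/\eta}.$$
By (9) and Chebyshev's inequality, $\mathbb P_{FA}\le\eta$. Covertness implies that he accuses her under $H_1$ with probability at most $\epsilon+\eta$.

The service times are independent of $(\tau,d)$. So, given any $(\tau,d)$ with $\delta(d)>2\sqrt{v(\tau)/\eta}$, Chebyshev's inequality shows that he accuses her with probability at least $1-\eta$. Consequently,
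$$\mathbb P\Big(\delta(d)>2\sqrt{v(\tau)/\eta}\Big)\le\epsilon+2\eta.$$
By (10), the bound on $\mathbb E\,\Xi$ and Markov's inequality, $\sqrt{v(\tau)}+\Xi\le CL$ except with probability $\eta$. Together with (8), this proves (7). ∎

**Corollary 1.** Consider Scenario 2.

(a) If $\nu\ge\mu$, or if $\mathbb Ee^{-tA_1}\le\lambda/(\lambda+t)$ for all $t\ge0$, then $N_b=\Theta(\sqrt N)$. The second condition covers Poisson traffic and gamma inter-arrival times of shape $k\ge1$.

(b) Suppose the inter-arrival times are gamma with shape $k<1$ and mean $1/\lambda$. For fixed $k,\lambda,\nu$, we have $\gamma\to1/(1+k)>1/2$ as $\mu\to\infty$. For fixed $\lambda<\nu<\mu$, we have $\gamma\to1$ as $k\to0$.

**Proof.** (a) If $\nu\ge\mu$, then $\gamma=0$. Otherwise the Laplace transform condition gives $I_0\ge I_\lambda\ge I_\nu+I_\lambda(1/\nu)$ on $(0,1/\nu)$. Hence
$$\gamma\le\frac{\log(\mu/\nu)}{2\log(\mu/\nu)+I_\lambda(1/\nu)}<\frac12.$$

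(b) Here $I_0=kI_\lambda\ge kI_\nu$. For $\nu<\mu$, this inequality and the choice $x=1/\mu$ in (1) give
$$\frac{I_\nu(1/\mu)}{I_\nu(1/\mu)+kI_\lambda(1/\mu)}\le\gamma\le\frac1{1+k}.$$
Both limits follow. ∎

For example, $\lambda=1$, $\nu=5/4$, $\mu=10$ and $k=1/4$ give $\gamma>0.77$. Poisson traffic of the same rate, through the same queues, gives $\Theta(\sqrt N)$.

## V. Discussion

The gain in Theorem 2 does not come from any knowledge that Willie lacks. He knows the traffic and the codebook, and he can identify every burst that Alice might use. With high probability, his server is busy throughout each of her holds.

The results also apply in part when the two queues lie in series. Suppose first that Willie observes the output of the first queue and Bob that of the second. Bob's observation can then be simulated from Willie's, so Theorem 1 gives $N_b=O(\sqrt N)$ for every $p_0$.

Suppose instead that Bob observes the first queue and Willie, sitting at Steve, observes the second. Weber's theorem [18] states that, for any arrival sequence, interchanging two independent, initially empty exponential queues in series preserves the law of the final departures. Willie's observation is therefore a degraded version of the one in Scenario 2, and both constructions of Theorem 2 remain covert. So when $\gamma>1/2$, even a complete comparison of Jack's and Steve's logs does not enforce a square root law.

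We have not determined the exact exponent for this last arrangement, the factor $N^{o(1)}$ in Theorem 2(b), or the constant in Theorem 2(a) for unequal rates. If Bob cannot read the time stamps, our converses remain valid, but our constructions do not apply.

## VI. Conclusion

With stable exponential-server queues and no feedback, readable time stamps make the covert timing throughput of a renewal packet channel sublinear. For equal service rates, the throughput follows a square root law whose constant, at vanishing error probability, is the same for all renewal traffic. For general rates, its exponent is $\max\{1/2,\gamma\}$. This equals one half for Poisson traffic and can approach one when the traffic is bursty and Willie's queue is slower than Bob's.

## Appendix

**Proof of (4).** For each $N$, extend the packet stream indefinitely with the same $\alpha$. Cut it before every packet that finds both the regulator and Bob's queue empty. The resulting cycles are i.i.d. By Lemma 2, their lengths are those of the busy periods of a $G/M/1$ queue of rate $\mu'$.

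Let $\ell$ be the number of packets in the first cycle, and set
$$V=\sum_{i\le\ell}S_i',\qquad a=\frac1{\mu'}-\frac1\mu,\qquad U=\sum_{i\le\ell}(Z_i-a).$$
The event $\{i\le\ell\}$ is determined by $(\tau,X_1,\dots,X_{i-1})$. It is therefore independent of $S_i$, of the $i$th coin, and, by Lemma 2, of $S_i'$. Since $Z_i=S_i'-S_i$, it follows that $\mathbb EU=0$.

By (3), $\ell$ has geometric tails uniformly for large $N$. Minkowski's inequality gives
$$\|V\|_4\le\|S_1'\|_4\sum_{i\ge1}\mathbb P(\ell\ge i)^{1/4}=O(1).$$
The sum $\sum_{i\le\ell}Z_i$ is at most $V$. It is zero unless some coin in the cycle fails, which has probability at most $(1-\alpha)\mathbb E\ell=o(1)$. Since also $a\to0$, the Cauchy–Schwarz inequality gives $\mathbb EU^2\to0$.

The first $N$ packets meet at most $N$ cycles. By Kolmogorov's maximal inequality, the complete cycles contribute $o_P(\sqrt N)$ to $Z-Na$. The incomplete cycle contributes, in absolute value, at most the maximum of $N$ copies of $V+a\ell$. This is $O_P(N^{1/4})$ by the fourth moment bounds.

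Hence $Z=Na+o_P(\sqrt N)$. Finally, $\mu'Na=N(1-\alpha)=\theta\sqrt N$, which proves (4). ∎
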